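# LIMITING AVERAGE COST CONTROL OF STABILIZABLE AND TIME-VARYING STOCHASTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov control models $\mathcal M_n$ with Borel spaces, compact action sets and a nonnegative, possibly unbounded cost. Their transition laws converge to that of a model $\mathcal M_\infty$, either setwise and uniformly in the control, or weakly and locally uniformly. Instead of ergodicity, we assume a tightness condition and a common control Lyapunov function $V$ whose one-step expectations converge. The optimal average costs then accumulate in an interval determined by $\mathcal M_\infty$ and $V$. This interval also contains the optimal average cost of the *time-varying system*, which uses the $n$th law at time $n$. If the interval is a point, the optimal costs converge and the time-varying system has an optimal policy. Under a strict unboundedness condition on a continuous cost, neither endpoint can be improved. For additive noise, these results correct and extend a theorem of Hilgert and Hernández-Lerma.

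**1. Introduction.** Let $\{\xi_t\}$ be i.i.d. random vectors in $\mathbb R^d$, and let the functions $G_n$ converge to $G_\infty$. Each *fixed* $n\in\overline{\mathbb N}:=\{0,1,\dots,\infty\}$ gives a control system

$$x_{t+1}=G_n(x_t,a_t)+\xi_t,\tag{1}$$

the case $n=\infty$ being the *limiting system*. The whole sequence gives the *time-varying system*

$$x_{t+1}=G_t(x_t,a_t)+\xi_t.\tag{2}$$

Motivated by (2), Hilgert and Hernández-Lerma [9] studied (1) under the expected average cost (EAC) and sample path average cost (SPAC) criteria. Their hypotheses make *every* stationary policy geometrically ergodic, uniformly in $n$. Their Theorem 4 asserts that the limiting system has an optimal stationary policy, and that the optimal costs of (1) converge to its optimal cost. They do not treat (2) itself.

We ask what happens when only *some* feedback is known to be stabilizing. Under the continuity, Lyapunov and tightness assumptions of §3, Theorem 4 confines the limits of the optimal costs, and the optimal cost of the time-varying system, to an interval $[\varrho^-,\varrho^+]$. Here $\varrho^-$ is a vanishing discount limit, and $\varrho^+$ is the growth rate of value iteration started at the Lyapunov function. They can differ even for an uncontrolled, uniformly ergodic limit (Example 10). For continuous, strictly unbounded costs, Theorem 6 shows that both endpoints are sharp among general transition laws.

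The convergence assertion of [9] is false as stated, for two independent reasons (Example 9). Corollary 7 repairs it, extends it to stabilizable systems, and solves the EAC problem for (2).

The closest later result is that of Kara, Raginsky and Yüksel [10, Theorem 3.5], who proved convergence for bounded costs and uniformly ergodic models. We adopt their two modes of convergence. Their work relaxes the uniform total variation convergence used in [7]. Zhou, Song and Yüksel [15] give error bounds for bounded costs under minorization or Lipschitz conditions, and Pradhan and Yüksel [12] treat diffusions. Stettner [13] studies nonhomogeneous models with bounded rewards under conditions on ergodicity coefficients. To our knowledge, the sharp interval under mere stabilizability and its time-varying counterpart are new.

Several of our tools are borrowed:

- Starting value iteration at a Lyapunov function comes from Chen and Meyn [4].
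- Assumption 3 is modelled on a hypothesis of Arapostathis, Biswas and Pang [2].
- We use envelopes of iterates as in [5], and state-dependent drift as in [11, Chapter 19].
- On compact spaces, deducing continuity from convergence to a constant is familiar from [1].
- Theorem 4(d) and Corollary 8(b) are variants of known existence results (see [3, 14]), proved by the usual splitting argument.

Section 2 fixes the notation, §3 contains the results and examples, and §4 the proofs.

**2. Markov control models.** For $n\in\overline{\mathbb N}$, let
$$\mathcal M_n=(\mathbf X,\mathbf A,\{A(x)\},Q_n,c).$$
Here $\mathbf X$ and $\mathbf A$ are Borel spaces, each $A(x)$ is nonempty and compact, $\mathbf K=\{(x,a):a\in A(x)\}$ is Borel, and $c:\mathbf K\to[0,\infty)$ is measurable. The model $\mathcal M_{\rm tv}$ has the same data but uses $Q_t$ at time $t$. We write $\Pi$ for the set of all policies and $\mathbf F$ for the deterministic stationary ones. The set $\overline{\mathbb N}$ carries its usual compact topology.

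*AC criteria.* Put $S_k=\sum_{t<k}c(x_t,a_t)$. For $\mathcal M_n$, and likewise for $\mathcal M_{\rm tv}$, define
$$J_n(\pi,x)=\limsup_{k\to\infty}\frac1kE_x^{(n)\pi}S_k,\qquad J_n^*(x)=\inf_{\pi\in\Pi}J_n(\pi,x).\tag{3}$$
A policy is *EAC optimal* if it attains the infimum for all $x$. It is *SPAC optimal with value* $\varrho$ if, from every initial state, $\limsup_k S_k/k$ equals $\varrho$ a.s. under this policy and is at least $\varrho$ a.s. under every other.

We write $Q_nu(x,a)=\int u(y)\,Q_n(dy\,|\,x,a)$, $\underline c(x)=\inf_a c(x,a)$ and
$$T_nu(x)=\inf_{a\in A(x)}[c(x,a)+Q_nu(x,a)].\tag{4}$$
We abbreviate $Q=Q_\infty$ and $T=T_\infty$. Finally, $v_\alpha$ is the optimal $\alpha$-discounted cost of $\mathcal M_\infty$.

**3. Main results.** We treat setwise and weak convergence together.

ASSUMPTION 1. One of the following holds.

(S) For each $x$, the function $c(x,\cdot)$ is lower semicontinuous (l.s.c.), and $(n,a)\mapsto Q_nu(x,a)$ is continuous on $\overline{\mathbb N}\times A(x)$ for every bounded measurable $u$.

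(W) The cost $c$ and the multifunction $A(\cdot)$ are continuous, and $(n,x,a)\mapsto Q_nu(x,a)$ is continuous on $\overline{\mathbb N}\times\mathbf K$ for every bounded continuous $u$.

A function on $\mathbf X$ is called *regular* if it is measurable in case (S), or continuous in case (W). A set is *regular* if it is Borel in case (S), or closed in case (W).

ASSUMPTION 2. There are a regular $V:\mathbf X\to[0,\infty)$ and a constant $b\ge1$ such that
$$T_nV\le V+b\qquad\forall n\in\overline{\mathbb N}.\tag{5}$$
All the functions $Q_nV$ are finite. In case (S), $Q_nV\to QV$ pointwise on $\mathbf K$. In case (W), $Q_nV(x,a)$ is continuous in $(n,x,a)$.

Inequality (5) concerns only one action in each state. Other actions may destabilize the system.

For a Borel set $B$, let $p(B)$ be the infimum of the $\varepsilon>0$ for which some measurable $U:\mathbf X\to[0,\infty)$, with every $Q_nU(x,\cdot)$ continuous, satisfies
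$$I_B(x)+Q_nU(x,a)\le U(x)+\varepsilon[1+c(x,a)]\qquad\forall n\in\overline{\mathbb N},\ (x,a)\in\mathbf K.\tag{6}$$
The set function $p$ is monotone and subadditive. It bounds the fraction of time that a policy of moderate cost can spend in $B$.

ASSUMPTION 3. In case (S), $p(B_j)\to0$ whenever $B_j\downarrow\emptyset$ are Borel sets. In case (W), $p(\mathbf X\setminus K_j)\to0$ for some increasing sequence of compact sets $K_j$.

The following numbers depend only on $\mathcal M_\infty$ and $V$:
$$\varrho^-:=\inf_x\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha(x),\qquad \varrho^+:=\sup_x\liminf_{k\to\infty}\frac{T^kV(x)}k.\tag{7}$$

THEOREM 4. *Let Assumptions 1–3 hold.*

(a) *For every $\eta>0$ there is a finite $N$ such that*
$$\varrho^--\eta\le J_n^*(x)\le\varrho^++\eta\qquad\forall x\in\mathbf X,\ N\le n\le\infty.$$

(b) *We have $J_{\rm tv}(\pi,x)\ge\varrho^-$ for all $\pi$ and $x$. Some deterministic, history-dependent policy $\pi^*$ satisfies $J_{\rm tv}(\pi^*,x)\le\varrho^+$ for all $x$.*

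(c) *If $\varrho^-=\varrho^+=:\varrho$, then $J_n^*\to\varrho$ uniformly, $J_\infty^*=J^*_{\rm tv}\equiv\varrho$, and $\pi^*$ is EAC optimal for $\mathcal M_{\rm tv}$. The equality $\varrho^-=\varrho^+$ holds if, for each $x$, some $\pi$ satisfies*
$$J_\infty(\pi,x)\le\varrho^-\quad\text{and}\quad\liminf_k k^{-1}E_x^{(\infty)\pi}V(x_k)=0.$$

(d) *In case* (S), *suppose also that, for a probability measure $\nu$ and a measurable function $s>0$,*
$$Q(\cdot\,|\,x,a)\ge s(x)\nu(\cdot)\qquad\forall(x,a)\in\mathbf K.\tag{8}$$
*Then there are a finite measurable $h$ and $f\in\mathbf F$ with*
$$\varrho^-+h(x)\ge Th(x)=c(x,f)+Qh(x,f)\qquad\forall x.\tag{9}$$
*The policy $f$ is EAC optimal for $\mathcal M_\infty$, and $J^*_\infty\equiv\varrho^-$.*

REMARK 5. Let $\Lambda_r=\{\underline c\le r\}$. Consider the following strict unboundedness condition.

(SU) For each $r$: in case (W), $\Lambda_r$ is compact; in case (S), $\sup_{n,x,a}Q_n(B_j\cap\Lambda_r\,|\,x,a)\to0$ whenever $B_j\downarrow\emptyset$.

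It implies Assumption 3. Indeed, $U=0$ gives $p(\mathbf X\setminus\Lambda_r)\le1/r$, and in case (S) the choice $U=I_B$ gives $p(B)\le\sup_{n,x,a}Q_n(B\,|\,x,a)$.

For the converse to Theorem 4, fix $\mathcal M_\infty$, $V$ and one of the cases (S), (W). Call a sequence of transition laws *admissible* if it has limit $Q$ and satisfies Assumption 1, (SU), and Assumption 2 with this $V$ and some $b$.

THEOREM 6. *Suppose that the constant sequence is admissible, that each $c(x,\cdot)$ is continuous, and that $\underline c$ is unbounded or $V$ is bounded. Let $\eta>0$.*

(a) *For some admissible sequence, $\limsup_n\sup_xJ_n^*(x)\le\varrho^-+\eta$.*

(b) *For some admissible sequence, $J_n^*\ge\varrho^+-\eta$ for all finite $n$, and $J^*_{\rm tv}\ge\varrho^+-\eta$.*

*Hence $J_n^*\to J_\infty^*$ pointwise for every admissible sequence if and only if $\varrho^-=\varrho^+$. In case* (S) *with* (8), *this is also equivalent to $J^*_{\rm tv}=J^*_\infty$ for every admissible sequence.*

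We now return to (1) and (2). Let $\mathbf B_w(\mathbf X)$ be the space of measurable functions bounded by a multiple of $w$.

COROLLARY 7. *Let $\mathbf X=\mathbb R^d$, and let $\xi_t$ have a continuous positive density $\gamma$. Let the $G_n$ be measurable. For each $x$, suppose that $c(x,\cdot)$ is l.s.c., each $G_n(x,\cdot)$ is continuous, and $G_n(x,\cdot)\to G_\infty(x,\cdot)$ uniformly on $A(x)$. Assume one of the following.*

(i) *There are a measurable $w\ge1$, a probability measure $\lambda$ with $\lambda(w)<\infty$, and $\beta\in(0,1)$ such that, for each finite $n$ and $(x,a)\in\mathbf K$, some $l\in[0,1]$ satisfies*
$$Q_n(\cdot\,|\,x,a)\ge l\lambda(\cdot),\qquad Q_nw(x,a)\le\beta w(x)+l\lambda(w).\tag{10}$$
*Moreover, $c\le\bar cw^q$ for some $q\in(0,1]$, and if $q=1$ then $Q_nw\to Qw$ pointwise.*

(ii) *Each $\Lambda_r$ has finite Lebesgue measure, and Assumption 2 holds in case* (S) *with $V\le C(1+\underline c)$.*

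*Then each $\mathcal M_n$, $n\in\overline{\mathbb N}$, has a constant optimal cost $\varrho_n$, a solution $(\varrho_n,h_n,f_n)$ of its optimality inequality* (9), *and the EAC optimal policy $f_n$. Furthermore $\varrho_n\to\varrho_\infty$, and* (2) *has an EAC optimal policy, with cost $\varrho_\infty$.*

*In case* (i), *we also have $h_n\in\mathbf B_w(\mathbf X)$ and $J_n(f_\infty,x)\to\varrho_\infty$, and $f_\infty$ itself is EAC optimal for* (2).

Condition (10) follows from [9, Assumption 3]. Unlike [9], we do not assert that $h_n\ge0$. Case (ii) places no stability requirement on the other policies. For example, it covers, for large $n$, linear systems with convergent coefficients and a stabilizable limit, positive definite quadratic cost, noise of finite variance, and $A(x)=\{|a|\le R(1+|x|)\}$ with $R$ large. There $V$ is quadratic.

COROLLARY 8. (a) *Under Assumptions 1–3, $\limsup_kS_k/k\ge\varrho^-$ a.s. for every policy and initial state, in both $\mathcal M_\infty$ and $\mathcal M_{\rm tv}$.*

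(b) *Under the hypotheses of Theorem 4*(d), *$f$ is SPAC optimal for $\mathcal M_\infty$.*

(c) *In Corollary 7*(i) *with $q<1$, the policy $f_\infty$ is SPAC optimal for* (2), *with value $\varrho_\infty$.*

Part (b) dispenses with the condition $c^2\le\bar c_2w$ of [9, Corollary 8].

EXAMPLE 9. The two hypotheses that Corollary 7(i) adds to those of [9] cannot be omitted. Let $d=1$, and let $\varphi$ be the standard normal density.

(a) *Uniformity in $a$.* Take $\gamma=\varphi$, $A(x)=[0,1]$, $c=I_{(-\infty,0]}(x)$ and $G_n=(1-|na-1|)^+$. Then $G_n\to0$ pointwise. However, $\varrho_n=P(\xi_0\le-1)$ for $n\ge1$, while $\varrho_\infty=1/2$.

(b) *Convergence of $Q_nw$.* There is no control. For $k\ge1$, let $\tau_k$ be the tent function of height $2$ on $D_k=[2k,2k+2^{-k}]$, and let $z_k=2^{1-k}$. Put
$$\gamma=\tfrac12\Big(\varphi+\sum_k\tau_k\Big),\qquad c=\sum_k2^kI_{D_k+z_k},\qquad G_n\equiv z_{n\vee1},\qquad G_\infty\equiv0.$$
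The sets $D_k+z_k$ and $D_j+z_n$ overlap in positive measure only if $j=k=n$, and $D_k+z_k$ misses every $D_j$. Also $\int c(y)\varphi(y-z)\,dy$ is continuous in $z\in[0,1]$. Thus $\varrho_n=Ec(z_n+\xi_0)\to\varrho_\infty+1/2$.

Both examples satisfy Assumptions 1–3 of [9]. To see this, take $l\equiv\varepsilon$, where $\varepsilon\lambda(dy)=\frac12\min_{|z|\le1}\varphi(y-z)\,dy$, together with $\beta=1-\varepsilon/2$ and $w=M+c$ for large $M$. In the proof in [9], example (a) contradicts the passage from (41) to (42), and example (b) contradicts (38).

EXAMPLE 10. The interval can be nondegenerate for additive noise. Let $\mathbf X=[0,\infty)$, with no control and $\xi_t$ uniform on $[0,1)$. Write $j=\lfloor x\rfloor$ and $k=\lfloor j/2\rfloor$, and define
$$c=k,\qquad (G_\infty,V)=\begin{cases}(1/2,\ k),&j=2k,\\ (j+3/2,\ 2^k+3k),&j=2k+1.\end{cases}$$
For $n\ge1$, let $G_n=G_\infty$ except where $j=2n+1$, and there let $G_n=j-n2^{-n}$. Put $G_0=G_1$. Direct substitution gives (5) with $b=2$. The rest of Assumptions 1(S) and 2, and (SU), are immediate. The limiting chain is uniformly ergodic.

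The chains regenerate after each visit to an even $j$. In $\mathcal M_\infty$, a cycle reaches level $k$ with probability $2^{-k}$. Its mean length and mean cost are both $2$, so $J_\infty^*\equiv1$. In $\mathcal M_n$, a cycle reaches $j=2n+1$ with probability $2^{-n-1}$. It then stays there for a mean time $2^n/n$, at cost $n$ per step. Hence $J_n^*\to5/4$, and $\varrho^-\le1<5/4\le\varrho^+$.

**4. Proofs.** We use two standard facts [8, Proposition D.5 and Lemma 4.2.4].

(F1) If $\phi$ is measurable on $\mathbf K$ and l.s.c. in $a$, then $\min_a\phi(\cdot,a)$ is measurable and is attained by some $f\in\mathbf F$.

(F2) If l.s.c. functions $\phi_j$ increase to $\phi$ on a compact set, then $\min\phi_j\uparrow\min\phi$.

For regular $u\ge0$, truncation shows that $Q_nu(x,\cdot)$ is l.s.c., so (F1) applies to (4). Let $v_{\alpha,m}$ be the optimal discounted cost of $\mathcal M_\infty$ with cost $c\wedge m$. Put
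$$\overline T_mu=\sup_{m\le n\le\infty}T_nu,\qquad V_m^i=\overline T_m^{\,i}V.$$

LEMMA 11. *Under Assumptions 1 and 2:*

(a) *$v_{\alpha,m}$ is bounded and regular, and $v_{\alpha,m}\uparrow v_\alpha=T(\alpha v_\alpha)\le V+b/(1-\alpha)$.*

(b) *$V^i_m$ is regular, $0\le V_m^i\le V+ib$, and $V^i_m\downarrow T^iV$ as $m\to\infty$.*

*In particular, $\varrho^-\le b$ and $\varrho^+\le b$.*

*Proof.* (a) The function $v_{\alpha,m}$ is the fixed point of the usual contraction on bounded regular functions. In case (W), regularity is preserved by Berge's maximum theorem. By (5), the iterates starting from $0$ stay below $V+b/(1-\alpha)$. By (F2), $v:=\lim_mv_{\alpha,m}\le v_\alpha$ solves $v=T(\alpha v)$. Iterating along a minimizer gives $v\ge v_\alpha$.

(b) Let $u$ be regular with $0\le u\le V+C$. By truncation, $\liminf_nQ_nu'\ge Qu'$ for both $u'=u$ and $u'=V+C-u$. Their sum converges by Assumption 2, so $Q_nu\to Qu$ pointwise. In case (W), the same argument gives continuity in $(n,x,a)$. Hence $\overline T_mu$ is regular in either case.

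Regularity, the bounds, monotonicity in $m$, and $V^i_m\ge T^iV$ now follow by induction on $i$. Suppose $V_m^i\downarrow T^iV$. For $l\le m$ and $a\in A(x)$,
$$V_m^{i+1}(x)\le c(x,a)+\sup_{n\ge m}Q_nV_l^i(x,a).$$
Let $m\to\infty$, then let $l\to\infty$ by dominated convergence, and minimize over $a$. ∎

LEMMA 12. *Under Assumptions 1 and 3:*

(a) *If $\psi,U\ge0$ and $\psi+Q_nU\le U+\varepsilon(1+c)$ for all $n$, then in each of our models, under any policy,*
$$\sum_{t<k}E_x\psi(x_t)\le U(x)+\varepsilon(k+E_xS_k).\tag{11}$$

(b) *If regular sets $B_m\downarrow\emptyset$, then $p(B_m)\to0$.*

(c) *If, for each $j\ge1$, regular sets $B_m^j\downarrow\emptyset$, then there are $0<m_1<m_2<\cdots$ such that $p(\bigcup_{j\ge J}B^j_{m_j})\to0$ as $J\to\infty$.*

*Proof.* Part (a) follows by iteration. In case (W), closed sets decreasing to $\emptyset$ eventually miss any given compact set. This gives (b), and also (c) on choosing $B^j_{m_j}\cap K_j=\emptyset$.

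In case (S), part (b) is Assumption 3. Choose $m_j$ with $p(B^j_{m_j})\le2^{-j}$, and let $E_J=\bigcup_{j\ge J}B^j_{m_j}$. The sets $E_J\setminus\bigcup_{j=J}^lB^j_{m_j}$ decrease to $\emptyset$ as $l\to\infty$. Subadditivity therefore gives $p(E_J)\le2^{1-J}$. ∎

LEMMA 13. *Let Assumptions 1–3 hold, and let $0<\theta<\varrho^-$ and $\eta>0$. There are bounded measurable $u,\psi\ge0$, a finite measurable $U\ge0$, and a finite $N$ such that*
$$c+Q_nu\ge u+\theta-\eta-\psi\qquad(N\le n\le\infty),\tag{12}$$
$$\psi+Q_nU\le U+\eta(1+c)\qquad(n\in\overline{\mathbb N}).\tag{13}$$

*Proof.* Enumerate the rationals in $(0,1)$ as $\alpha_1,\alpha_2,\dots$, and put
$$u_{i,m}=\alpha_i\Big(v_{\alpha_i,m}-\frac\theta{1-\alpha_i}\Big),\qquad u_m=\max(0,u_{1,m},\dots,u_{m,m}).$$
The discounted optimality equation gives
$$c+Qu_{i,m}\ge u_{i,m}+(1-\alpha_i)v_{\alpha_i,m}.$$
The last term exceeds $\theta$ wherever $u_{i,m}>0$. Hence, with $B_m=\{u_m=0\}$,
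$$c+Qu_m\ge u_m+\theta-\theta I_{B_m}.$$

The sets $B_m$ are regular and decreasing. Their intersection is empty, by (7), Lemma 11(a), and the continuity of $v_{\alpha,m}(x)$ in $\alpha$. Fix $m$ with $\theta p(B_m)<\eta/2$, and let $u=u_m$.

By Assumption 1, the regular sets
$$D_N=\Big\{x:\sup_{n\ge N}\max_{a}|Q_nu(x,a)-Qu(x,a)|\ge\eta\Big\}$$
decrease to $\emptyset$. Fix $N$ with $\|u\|_\infty p(D_N)<\eta/2$. Then $\psi=\theta I_{B_m}+\|u\|_\infty I_{D_N}$ satisfies (12). Adding multiples of the two corresponding inequalities (6) gives (13). ∎

*Proof of Theorem 4.* *Lower bounds in* (a) *and* (b). We may assume $\varrho^->0$. Sum (12) along the process, starting at time $N$ in the case of $\mathcal M_{\rm tv}$, and apply (11) to (13). This gives
$$(1+\eta)E_xS_k\ge k(\theta-2\eta)-O(1)$$
for any policy, both in $\mathcal M_n$ with $n\ge N$ and in $\mathcal M_{\rm tv}$. Since $\theta<\varrho^-$ and $\eta>0$ are arbitrary, the lower bounds follow.

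*Upper bound in* (a). For $\theta>\varrho^+$, let
$$B_m^\theta=\{x:V_m^i(x)\ge V(x)+i\theta\text{ for all }1\le i\le m\},$$
so that $B_0^\theta=\mathbf X$. By Lemma 11(b) and (7), these sets are regular and decrease to $\emptyset$.

We build a policy from consecutive *plans*. A plan with parameters $(m,\theta)$ will be used only while the transition law in force has index $n\ge m$.

- If it starts at $x\notin B_m^\theta$, its length is the least $i\in\{1,\dots,m\}$ with $V_m^i(x)<V(x)+i\theta$.
- If it starts at $x\in B_m^\theta$, its length is $1$, and we call it *bad*.
- When $r$ steps remain, it uses a measurable minimizer of $c+Q_nV_m^{r-1}$.

Let $(m(t),\theta(t))$ be the parameters of the plan in force at time $t$, and let $r(t)\ge1$ be its remaining length. Put
$$\Phi_t=V^{r(t)}_{m(t)}(x_t)-r(t)\theta(t),\qquad \Psi_{t+1}=V_{m(t)}^{r(t)-1}(x_{t+1})-(r(t)-1)\theta(t),$$
and $\Psi_0=V(x_0)$. Since $T_nV_m^{r-1}\le V_m^r$ for $n\ge m$,
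$$E[c(x_t,a_t)+\Psi_{t+1}\mid x_0,\dots,x_t]\le\Phi_t+\theta(t).$$

Within a plan, $\Phi_t=\Psi_t$. When a plan starts, $\Psi_t=V(x_t)$. In that case $\Phi_t\le\Psi_t$ if the plan is not bad, and $\Phi_t\le\Psi_t+b$ if it is. Also $\Psi_k\ge-m(k-1)\theta(k-1)$. Summing, we obtain
$$E_xS_k\le V(x)+E_x[m(k-1)\theta(k-1)]+\sum_{t<k}\big[E_x\theta(t)+bP_x(\text{a bad plan starts at }t)\big].\tag{14}$$
In particular, $E_xS_k$ is finite.

Given $\theta>\varrho^+$ and $0<\varepsilon<1/b$, choose $m$ with $p(B_m^\theta)<\varepsilon$, and use these parameters throughout. Then (14) and (11) give
$$(1-b\varepsilon)J_n^*(x)\le\theta+b\varepsilon\qquad\forall x,\ m\le n\le\infty.$$
This completes (a).

*Upper bound in* (b). Let $\theta_j=\varrho^++1/(j+1)$ and $m_0=0$. Choose $m_1<m_2<\cdots$ by Lemma 12(c) for the sets $B_m^{\theta_j}$, and put $E_J=\bigcup_{j\ge J}B^{\theta_j}_{m_j}$.

Under $\pi^*$, a plan starting at time $t$ has parameters $(m_j,\theta_j)$, where $j$ is the largest index with $m_j^2\le t$. This is allowed because $m_j\le t$. It also gives $m(t)\le\sqrt t$.

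Fix $J$. After a deterministic time, all plans in force have index at least $J$. Thus (14) yields
$$E_xS_k\le O(\sqrt k)+k\theta_J+b\sum_{t<k}P_x(x_t\in E_J).$$
If $p(E_J)<\varepsilon<1/b$, then (11) gives $(1-b\varepsilon)J_{\rm tv}(\pi^*,x)\le\theta_J+b\varepsilon$. Let $J\to\infty$, and then $\varepsilon\to0$.

(c) The first assertion follows from (a) and (b). The second follows from $T^kV(x)\le E_x^{(\infty)\pi}[S_k+V(x_k)]$, which gives $\varrho^+\le\varrho^-$. The reverse inequality is contained in (a).

(d) By (8), $\nu(V)<\infty$. Put $h_\alpha=v_\alpha-\nu(v_\alpha)$ and $\varrho(\alpha)=(1-\alpha)\nu(v_\alpha)$. Then
$$\varrho(\alpha)+h_\alpha=T(\alpha h_\alpha).$$
We consider only $\alpha$ so close to $1$ that $\varrho(\alpha)\le2b$.

Let $\kappa=4b$ and $0<\varepsilon<1/\kappa$. By Assumption 3, there are $\delta>0$ and $U$ such that (6) holds for the complement of $K=\{s\ge\delta\}$. Put $W=U+1/\delta$ and $\widetilde Q=Q-\delta I_K\nu$. The kernel $\widetilde Q$ is substochastic, and $\widetilde Qh_\alpha=Qh_\alpha$. Moreover $\widetilde QW\le W-1+\varepsilon(1+c)$, so
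$$\kappa\widetilde QW\le\kappa W-3b+c.\tag{15}$$

Along a minimizer of $c+\alpha Qh_\alpha$, (15) gives
$$h_\alpha+\kappa W\ge\alpha\widetilde Q(h_\alpha+\kappa W).$$
The left side is bounded below and $\alpha<1$, so it is nonnegative.

Next let $Z=2V+\kappa W$. Along a minimizer of $c+QV$, (5) and (15) give $c+\widetilde QZ\le Z$, and hence
$$h_\alpha-Z\le\alpha\widetilde Q(h_\alpha-Z).$$
The left side is bounded above by Lemma 11(a), so it is nonpositive. We have proved
$$-\kappa W\le h_\alpha\le2V+\kappa W.\tag{16}$$

In particular, $(1-\alpha)v_\alpha(x)-\varrho(\alpha)\to0$ for every $x$. So there are $\alpha_j\uparrow1$ with $\varrho(\alpha_j)\to\varrho^-$. Let $h=\liminf_jh_{\alpha_j}$ and $g_j=\inf_{i\ge j}\alpha_ih_{\alpha_i}$, so that $g_j\uparrow h$.

Because $g_j+\kappa W\ge0$ and $QW(x,\cdot)$ is continuous, $c+Qg_j$ is l.s.c. in $a$. Passing to the lower limit in $\varrho(\alpha_j)+h_{\alpha_j}\ge Tg_j$, and using (F2) and (F1), we obtain (9).

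Finally, $L=h+\kappa W$ is nonnegative, and by (6) and (9),
$$(1-\kappa\varepsilon)c(\cdot,f)+QL(\cdot,f)\le L+\varrho^-+\kappa\varepsilon-\kappa I_{\mathbf X\setminus K}.\tag{17}$$
Hence $(1-\kappa\varepsilon)J_\infty(f,x)\le\varrho^-+\kappa\varepsilon$. Neither $h$ nor $f$ depends on $\varepsilon$, so $J_\infty(f,x)\le\varrho^-$. The reverse inequality for $J^*_\infty$ is in (a). ∎

*Proof of Theorem 6.* (a) Choose $y$ with $\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha(y)<\varrho^-+\eta$. Let $\alpha_n\uparrow1$ and
$$Q_n=\alpha_nQ+(1-\alpha_n)\delta_y.$$
This sequence is admissible, with constant $b+V(y)$ in (5). We have $T_nv_{\alpha_n}=v_{\alpha_n}+(1-\alpha_n)v_{\alpha_n}(y)$. Iterating along a minimizer gives $J_n^*\le(1-\alpha_n)v_{\alpha_n}(y)$.

(b) We may assume $\theta:=\varrho^+-\eta/2>0$. Choose $y$ and $\kappa\in(0,1)$ with $\theta<\kappa\liminf_kT^kV(y)/k$. Let $R_M$ be the operator $T$ with cost $c\wedge M$. For $\varepsilon\in(0,1)$, put
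$$Y=\sum_{k\ge1}\varepsilon(1-\varepsilon)^{k-1}R_M^k(V\wedge M).$$
This function is bounded. By (F2), $R_M^k(V\wedge M)\uparrow T^kV$ as $M\to\infty$. Since $\sum_kk\varepsilon^2(1-\varepsilon)^{k-1}=1$, for every small $\varepsilon$ we can choose $M>0$ with $\kappa\varepsilon Y(y)\ge\theta$.

Sum the inequalities $c+QR_M^k(V\wedge M)\ge R_M^{k+1}(V\wedge M)$, $k\ge0$, with weights $\varepsilon(1-\varepsilon)^k$. For $u_0=\kappa(Y-Y(y))$, this gives
$$c+(1-\varepsilon)Qu_0+\varepsilon\kappa Q(V\wedge M)\ge u_0+\theta.\tag{18}$$

We shall construct, for each small $\varepsilon$, a law $Q^\varepsilon$ and a bounded $u$ with
$$c+Q^\varepsilon u\ge u+\varrho^+-3\eta/4.\tag{19}$$
If $V$ is bounded, take $Q^\varepsilon=(1-\varepsilon)Q+\varepsilon\delta_y$ and $u=u_0$, with $\varepsilon\sup V\le\eta/4$.

Suppose instead that $\underline c$ is unbounded. We add a rarely visited, expensive trap. Let $\rho=\max\{1/\varepsilon,\theta/(1-\kappa)\}$. Since $V\ge\underline c-b$, there is $z\ne y$ with
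$$\underline c(z)>\rho,\qquad L:=V(z)\ge\max(M,\sup Y).$$
Choose a regular $\chi:\mathbf X\to[0,1]$ with $\chi(z)=1$ that vanishes outside $\{\underline c>\rho,\ V>L-1\}$. In case (W), this set is open. Define
$$\sigma=Q(V\wedge M)/L,\qquad \sigma'=(1-c/L)^+,$$
$$P=(1-\varepsilon)Q+\varepsilon[\sigma\delta_z+(1-\sigma)\delta_y],\qquad P'=\sigma'\delta_z+(1-\sigma')\delta_y,$$
and let $Q^\varepsilon=(1-\chi)P+\chi P'$.

Put $u=u_0$ off $z$, and $u(z)=\kappa L\ge\sup u_0$. Note that $u(y)=0$. By (18), $c+Pu\ge u_0+\theta$. Where $\chi>0$,
$$c+P'u=c+\kappa(L-c)^+\ge\kappa L+(1-\kappa)c\ge u+\theta.$$
As $\chi(z)=1$, (19) follows.

We check that these laws form an admissible sequence as $\varepsilon=\varepsilon_n\downarrow0$. At an action with $c+QV\le V+b$, we have $c+PV\le V+b+V(y)$. At the same action, where $\chi>0$,
$$c+P'V\le\max(c,L)+V(y)\le V+b+V(y).$$
So (5) holds with constant $b+V(y)$.

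Each $Q^\varepsilon$ has the required continuity, because $\sigma$, $\sigma'$ and $\chi$ have it. For small $\varepsilon$, the function $\chi$ vanishes at any given state, and in case (W) on a fixed neighbourhood of it. There
$$\|Q^\varepsilon-Q\|_{\rm TV}\le2\varepsilon,\qquad|Q^\varepsilon V-QV|\le\varepsilon(QV+V(y)).$$
This gives Assumptions 1 and 2. Finally, (SU) holds because $Q^\varepsilon\le Q+\delta_y+\delta_z$, and each $\Lambda_r$ contains $z=z(\varepsilon_n)$ for only finitely many $n$.

By (19), any $k$ consecutive steps under $Q^\varepsilon$ have expected cost at least $k(\varrho^+-3\eta/4)-2\|u\|_\infty$, whatever the policy and the past. This proves the bound for $J_n^*$. Now repeat each term of the sequence so often that the average from time $0$ to the end of its run is at least $\varrho^+-\eta$. The sequence remains admissible, and $J^*_{\rm tv}\ge\varrho^+-\eta$.

The equivalences follow from (a), (b) and Theorem 4(c),(d). ∎

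*Proof of Corollary 7.* The map $(n,a)\mapsto G_n(x,a)$ is continuous on $\overline{\mathbb N}\times A(x)$, and translation is continuous in $L^1$. Hence (S) holds. The function $g(x)=\max_{n,a}|G_n(x,a)|$ is finite and measurable. Every $Q_n$ satisfies (8), with $\nu$ uniform on the unit ball and $s(x)$ a constant multiple of $\min_{|y|\le1+g(x)}\gamma(y)$.

Once Assumptions 2 and 3 are verified, Theorem 4(d), applied to constant sequences, gives $(\varrho_n,h_n,f_n)$. It then remains to verify the condition in Theorem 4(c) for $\pi=f_\infty$.

*Case* (ii). We have $\sup_zP(z+\xi_0\in B)\to0$ as the Lebesgue measure of $B$ tends to $0$. So (SU) holds. Under $f_\infty$,
$$\sum_{t<k}E_xV(x_t)\le C(k+E_xS_k)=O(k),$$
and hence $\liminf_kE_xV(x_k)<\infty$.

*Case* (i). By (10), $Q_nw\le\beta w+\lambda(w)$, and this extends to $n=\infty$ by truncation. Thus $E_xw(x_k)$ is bounded in $k$ in every model. By Jensen's inequality,
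$$Q_nw^{q'}\le\beta^{q'}w^{q'}+\lambda(w)^{q'}\qquad(0<q'\le1).\tag{20}$$
So $V=\bar cw^q/(1-\beta^q)$ satisfies (5), in fact for all actions. We have $Q_nV\to QV$, by hypothesis if $q=1$ and by uniform integrability if $q<1$. Also $E_xV(x_k)$ is bounded. Only Assumption 3 remains.

Put $\beta_1=(1+\beta)/2$, $l_0=(1-\beta)/(2\lambda(w))$ and $M=2\lambda(w)/l_0$. Choose $r_0$ so that $K=\{w\le r_0,\ g\le r_0\}$ has $\lambda(K)\ge1/2$, and let $\tilde w=w+MI_{\mathbf X\setminus K}$.

If $l\le l_0$ in (10), then $Q_nw\le\beta_1w$. If $l>l_0$, then $Q_n(K\,|\,x,a)\ge l_0/2$. In both cases, and by truncation also for $n=\infty$,
$$Q_n\tilde w\le\beta_1w+M.$$
Off $K$, the right side is at most $\beta_2^2\tilde w$, where $\beta_2^2=(\beta_1+M)/(1+M)<1$.

For bounded measurable $u\ge0$, let $Hu=I_{\mathbf X\setminus K}\max_{n,a}Q_nu(\cdot,a)$. Given $B_j\downarrow\emptyset$, define
$$U_j=\sum_{i\ge0}H^iI_{B_j}.$$
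By Jensen's inequality, $H^iI_{B_j}\le\beta_2^i\sqrt{\tilde w}$, so $U_j\le C\sqrt{\tilde w}$. By Dini's theorem on $\overline{\mathbb N}\times A(x)$ and induction, $H^iI_{B_j}\downarrow0$ for each $i$. Hence $U_j\downarrow0$. Moreover,
$$0\le Q_nU_j-Q_n(U_j\wedge r)\le C^2(w+M)/r,$$
so $Q_nU_j(x,\cdot)$ is continuous.

Off $K$, we have $I_{B_j}+Q_nU_j\le U_j$. On $K$, we have $I_{B_j}\le U_j$ and
$$Q_nU_j\le\max_{|z|\le r_0}E(U_j\wedge r)(z+\xi_0)+C^2(r_0+M)/r.$$
The right side tends to $0$ as $j\to\infty$ (by Dini's theorem) and then $r\to\infty$. Therefore
$$I_{B_j}+Q_nU_j\le U_j+\varepsilon_j,\qquad\varepsilon_j\to0,\tag{21}$$
which gives Assumption 3. With this choice of $U$, (16) shows that $|h_n|\le C'w^{\bar q}$, where $\bar q=\max(q,1/2)$.

Finally, the hypotheses of case (i) persist when $A(x)$ is replaced by $\{f_\infty(x)\}$. Applying the conclusions already proved to that model gives $J_n(f_\infty,x)\to\varrho_\infty$ and $J_{\rm tv}(f_\infty,x)=\varrho_\infty$. ∎

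*Proof of Corollary 8.* We use the strong law for martingale differences bounded in $L^{1+\delta}$ for some $\delta>0$ [6, Theorem 2.18].

(a) We may assume $\varrho^->0$. With the objects of Lemma 13, (12) gives
$$S_k\ge k(\theta-\eta)-\sum_{t<k}\psi(x_t)+o(k)\quad\text{a.s.}$$
Let $\mathcal F_t=\sigma(x_0,a_0,\dots,x_t,a_t)$. For an integer $r\ge0$, define the stopping time
$$\tau_r=\inf\{t:S_{t+1}>r+(t+1)\varrho^-\}.$$
By (13) and optional stopping,
$$E\Big[\sum_{i\le t<k\wedge\tau_r}\psi(x_t)\,\Big|\,\mathcal F_i\Big]\le U(x_i)+\eta(k+r+k\varrho^-).$$
By Fatou's lemma, the bounded variable $Y=\liminf_kk^{-1}\sum_{t<k\wedge\tau_r}\psi(x_t)$ satisfies $E[Y\mid\mathcal F_i]\le\eta(1+\varrho^-)$. Letting $i\to\infty$ gives $Y\le\eta(1+\varrho^-)$ a.s.

Thus $\limsup_kS_k/k\ge\theta-\eta(2+\varrho^-)$ a.s. on $\bigcup_r\{\tau_r=\infty\}$. This union contains the event $\{\limsup_kS_k/k<\varrho^-\}$. Letting $\theta\uparrow\varrho^-$ and $\eta\downarrow0$ shows that this event is null.

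(b) Under $f$, the chain is $\nu$-irreducible, and the set $K$ in (17) is small. By (17),
$$QL(\cdot,f)\le L-1+(b+2)I_K,$$
with $L\ge0$ everywhere finite. Such a chain is positive Harris recurrent, and the averages of a nonnegative function converge a.s., from every state, to its invariant mean [11, Chapter 11 and Theorem 17.0.1]. By Fatou's lemma, the invariant mean of $c(\cdot,f)$ is at most $J_\infty(f,x)=\varrho^-$. Now apply (a).

(c) Run (2) under $f=f_\infty$, and fix $q'\in(\bar q,1)$. Since $E_xw(x_t)$ is bounded, the martingale strong law and the Borel–Cantelli lemma show that, whenever $|u|\le Cw^{q'}$,
$$\frac1k\sum_{t<k}[Q_tu(x_t,f)-u(x_t)]\to0\quad\text{a.s.}\tag{22}$$
Applying (22) to (20) bounds the upper average of $w^{q'}(x_t)$ by a constant $C_1$. Applying it to (21) bounds the upper average of $I_{B_j}(x_t)$ by $\varepsilon_j$.

Let $d_N=\sup_{n\ge N}|Q_nh_\infty(\cdot,f)-Qh_\infty(\cdot,f)|$. Then $d_N\le C''w^{\bar q}$, and $d_N\downarrow0$ by uniform integrability. For each $\eta>0$, there is therefore a constant $C_\eta$, independent of $N$, with
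$$d_N\le\eta w^{q'}+C_\eta I_{\{d_N>\eta\}}.$$
Take $B_N=\{d_N>\eta\}$. By (9), and by (22) with $u=h_\infty$,
$$\limsup_kS_k/k\le\varrho_\infty+\eta C_1+C_\eta\varepsilon_N\quad\text{a.s.}$$
Let $N\to\infty$ and then $\eta\to0$, and apply (a). ∎
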